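\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\pt}[1]{\langle #1\rangle}
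\newcommand{\wt}{\widetilde}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}

\title{Strong Gaussian equivalence and bulk-edge sticking\\
at every layer of softmax attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one softmax attention layer with orthonormal input, the leading
non-Perron singular values are known to stick to the bulk edge. This is
shown here to be an instance of a general principle. Consider a finite
computation that starts from Gaussian matrices and uses sums, products,
transposes, centered smooth entrywise functions, and row normalizations,
with arbitrary reuse of the weights. After the all-ones direction is removed
on both sides, the nonlinear parts of all its steps can be replaced by
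Gaussian matrices independent of the weights. The entire spectrum of every
self-adjoint polynomial then moves by at most $n^{-1/6+o(1)}$, where $n$ is
the order of the dimensions. For a residual network of centered softmax
attention layers of any fixed depth, this gives joint strong convergence of
all compressed attention and token Gram matrices to an explicit free model.
No layer, and no product of consecutive layers, has a non-Perron outlier
above its bulk. The same holds with weights shared between layers when the
scores are clipped at a slowly diverging level. The proof uses permutation
symmetry and a calculus of words for the Jacobian of the computation.
\end{abstract}

\section{Introduction}

Let $A_0,A_1,\ldots$ be the attention matrices of a randomly initialized
transformer with $\ell$ tokens. Each fixes the vector $\one$, and its action
on differences between tokens is governed by the singular values $s_k(A_t)$,
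$k\geq2$. For orthonormal input, the bulk law of $\sqrt\ell A_0$ was found
in \cite{HCK} and extended to several heads in \cite{HK}. Jerschow
\cite{Jerschow} proved that $\ell s_k(A_0)^2$ converges to the upper edge of
the squared singular-value law for every fixed $k\geq2$.

These results describe the first layer, while the question behind them
concerns depth. Nait Saada, Naderi and Tanner \cite{NNT} propose to prevent
rank collapse by subtracting the Perron mode at every layer; see also
\cite{AGW}. Their analysis of the deep network replaces the $A_t$ by
independent Markov matrices generated from independent entries. In the actual
network, $A_t$ is a nonlinear function of all earlier layers.

The actual network is treated here. For each fixed $t$ there is an explicit
polynomial $c_t$ in free circular elements such that
\[
 \ell s_k(A_t)^2\xrightarrow{\Pp}\norm{c_t}^2,\qquad k\geq2\text{ fixed}.
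\]
Moreover, all doubly compressed layers converge jointly and \emph{strongly}:
the operator norm and the normalized trace of every polynomial in them
converge (Theorem~\ref{thm:deep}). This is deduced from a strong Gaussian
equivalence theorem for general matrix computations
(Theorem~\ref{thm:main}).

The method of \cite{Jerschow} conditions on the keys and applies the local
law of \cite{FMPW} to the resulting independent rows. It meets three
obstacles beyond the first layer. The tokens are no longer orthogonal, so
the conditional rows are dependent. The next layer involves polynomials in
several dependent matrices, whose norms are not determined by the separate
spectra. Finally, when weights are shared, a layer has no fresh randomness
at all.

One idea of \cite{Jerschow} does survive: the two low-rank structures
created by the exponential are both removed by the double Perron compression.
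There this is a calculation. Here it is a consequence of symmetry. The
effective covariance of a nonlinear step is a partial trace of an operator
built from its Jacobian. Its relevant terms are shown to concentrate in
operator norm. Their means commute with all permutations, so they are
combinations of $I$ and $\one\one^\top$, and compression leaves only the
covariance of white noise.

Gaussian equivalence for empirical spectra is well developed; see
\cite{PW,DM}, and \cite{SW} for one entrywise function of several
orthogonally invariant matrices. Extreme eigenvalues have been determined for
kernel matrices \cite{FM}, for one random-feature layer \cite{BP,CWKM}, and
for deep feed-forward networks with independent layers \cite{WWF}.
Theorem~\ref{thm:main} concerns all polynomials jointly, and it allows nested
nonlinearities that depend on the same weights. Strong convergence originates
in \cite{HT}, and the restriction to $\one^\perp$ is familiar from random
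permutations \cite{BC}. The interpolation of resolvent moments used below is
adapted from \cite{BBvH,BvH}, and interpolation through a Stein kernel is
standard \cite{Chatterjee,NPV}. The term ``program'' is borrowed from
\cite{Yang}, where nonlinearities act on finitely many vectors. The new
ingredient is the calculus of Sections~\ref{sec:words}
and~\ref{sec:partial}.

\paragraph{Organization.}
Section~\ref{sec:model} states the results, and Section~\ref{sec:edge}
evaluates the edge for independent layers. Sections~\ref{sec:words}
and~\ref{sec:partial} estimate the Jacobian.
Section~\ref{sec:interp} converts these estimates into a comparison of
spectra. Sections~\ref{sec:induction} and~\ref{sec:completion} prove the two
theorems. Section~\ref{sec:examples} contains two examples.

\section{Model and main results}\label{sec:model}

Throughout, $\norm\cdot$ is the operator norm, $\fnorm\cdot$ is the Frobenius
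norm, and $\circ$ is the entrywise product.

\subsection{Deep attention}

Fix $\beta>0$, $\alpha\geq0$, and a finite depth. Let
\[
 \ell/d\to\gamma\in(0,1),\qquad \ell/p\to\rho\in(0,\infty),
 \qquad u:=\ell^{-1/2}\one,\qquad P:=I-uu^\top .
\]
Let $X_0\in\R^{\ell\times d}$ be deterministic with $X_0X_0^\top=I$. The
weights $W_t^Q,W_t^K\in\R^{d\times p}$ and $W_t^V\in\R^{d\times d}$ have
independent standard Gaussian entries. According to a fixed pattern, each
weight matrix is either independent of all earlier ones or a copy of an
earlier one with the same superscript. Define
\begin{equation}\label{eq:network}
\begin{gathered}
 S_t=\frac{X_tW_t^Q(X_tW_t^K)^\top}{\sqrt p},\qquad
 A_t=\operatorname{softmax}\bigl(\beta\chi(S_t)\bigr),\\
 X_{t+1}=\operatorname{Norm}\Bigl(\alpha X_t+
 \sqrt{\ell/d}\,(A_t-uu^\top)X_tW_t^V\Bigr).
\end{gathered}
\end{equation}
Softmax acts on rows, and $\operatorname{Norm}$ rescales each nonzero row to
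unit length. The entrywise function $\chi$ clips at level
$L=(\log\ell)^{2/3}$. It satisfies $\chi(x)=x$ for $|x|\leq L$ and
$|\chi(x)|\leq\min(|x|,2L)$, and its first three derivatives are bounded
uniformly in $\ell$. \emph{If no weights are shared, the unclipped choice
$\chi(x)=x$ is also allowed.} Put $C_t:=\sqrt\ell\,PA_tP$.

Let $x_0,q_t,k_t,v_t$ be the free-probability limits of $[I_\ell\ 0]$,
$W_t^Q/\sqrt\ell$, $W_t^K/\sqrt\ell$, $W_t^V/\sqrt d$. Thus $x_0$ is a
coisometry and the others are rectangular circular elements, in a
$C^*$-algebra with a faithful trace. Write $\tr$ for the normalized trace on
the corner corresponding to $\ell\times\ell$ matrices. Set recursively
\begin{equation}\label{eq:free}
 y_t=\sqrt\rho\,x_tq_tk_t^*x_t^*,\qquad c_t=\beta y_t+z_t,\qquad
 x_{t+1}=\kappa_t(\alpha x_t+c_tx_tv_t).
\end{equation}
Here $\kappa_t>0$ makes $\tr(x_{t+1}x_{t+1}^*)=1$. The $z_t$ are jointly
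circular limits of $\ell\times\ell$ Gaussian matrices independent of the
weights, with
\begin{equation}\label{eq:freecov}
 \tr(z_rz_t)=0,\qquad
 \tr(z_rz_t^*)=e^{\beta^2\omega_{rt}}-1-\beta^2\omega_{rt},\qquad
 \omega_{rt}:=\tr(y_ry_t^*).
\end{equation}

\begin{theorem}[Bulk-edge sticking at every layer]\label{thm:deep}
As operators on $u^\perp$, the matrices $C_t$ and $PX_rX_t^\top P$ converge
jointly and strongly, in probability, to $c_t$ and $x_rx_t^*$. For $r\leq t$,
the empirical squared singular-value law of
$\ell^{(t-r+1)/2}A_t\cdots A_r$ converges weakly in probability to the law of
$|c_t\cdots c_r|^2$. For every deterministic $2\leq K_\ell=o(\ell)$,
\[
 \max_{2\leq k\leq K_\ell}
 \Bigl|\ell^{\,t-r+1}s_k(A_t\cdots A_r)^2-\norm{c_t\cdots c_r}^2\Bigr|
 \xrightarrow{\Pp}0,
\]
and $\norm{c_t\cdots c_r}^2$ is the upper edge of that law.
\end{theorem}

\begin{remark}
The case $r=t=0$ is the theorem of \cite{Jerschow}, since the law of $A_0$
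does not depend on $d$. The theorem also shows that the centered tokens
$PX_t$ have stable rank $(\norm{x_t}^{-2}+o_\Pp(1))\ell$, so they do not
collapse in width at any fixed depth. For shared weights, it is not proved
here that the clipping can be omitted.
\end{remark}

\subsection{Matrix programs}

Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if
$\norm\xi_{L^q}=O(n^\varepsilon a_n)$ for every $q<\infty$ and
$\varepsilon>0$. This relation is preserved by finite sums and products, and
by maxima over polynomially many uniformly bounded terms.

Fix finitely many disjoint index sets $J_s$, of sizes $n_s\asymp n$. A matrix
of \emph{type} $(s,s')$ is indexed by $J_s\times J_{s'}$. It is called square
only if $s=s'$; otherwise all its entries are off-diagonal. All expressions
are assumed to have matching types. Put $\tau(Y):=n_s^{-1}\E\Tr Y$ for square
$Y$, and $\tau(Y):=0$ otherwise. On each index set, $P$ denotes the
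projection onto $\one^\perp$.

The \emph{weights} $G_w$ are finitely many independent matrices, of any
types, with independent $\mathcal N(0,1/n)$ entries. A \emph{polynomial} is a
noncommutative polynomial in the weights, the projections $P$, the outputs of
earlier steps, and their transposes. Its monomials are fixed and its
coefficients are deterministic and $O_\prec(1)$. A $C^3$ function
$f=f_n:\R^r\to\R$ is \emph{admissible} if its derivatives of orders zero to
three are bounded by $n^{o(1)}(1+|x|)^C$. A \emph{matrix program} is a fixed
finite sequence of steps of two kinds.

\begin{itemize}[leftmargin=*]
\item A \emph{diagonal step} outputs $\Lambda=\diag(\varphi(Y_{ii}))$, where
$Y$ is a square polynomial and $\varphi$ is admissible.
\item An \emph{entrywise step} outputs
\begin{equation}\label{eq:step}
 B=n^{-1/2}\bigl(f(\sqrt nY_1,\ldots,\sqrt nY_r)-m\one\one^\top\bigr).
\end{equation}
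Here $f$ is admissible and acts entrywise. The $Y_a$ are polynomials of a
common type with $\tau(Y_a)\prec n^{-1/2}$. The constant $m$ is within
$O_\prec(n^{-1/2})$ of the mean of an off-diagonal entry of
$f(\sqrt nY_1,\ldots,\sqrt nY_r)$.
\end{itemize}

\paragraph{The Gaussian equivalent.}
Inductively, each $\Lambda$ is assigned a scalar $\lambda$, and each $B$ is
split as
\begin{equation}\label{eq:split}
 B=\sum_a b_aY_a+\Xi .
\end{equation}
The \emph{remainder} $\Xi$ is assigned a Gaussian \emph{noise} $Z$. Every
polynomial $Y$ is thereby a polynomial in $G,P,\Lambda,\Xi$. Let $\wt Y$ be
the result of the substitutions $\Lambda\mapsto\lambda I$ and $\Xi\mapsto Z$.
At a diagonal step, take $\lambda=\varphi(\tau(\wt Y))$.

An entrywise step is first put in normal form. For a noise or transposed
noise $Z$, define
\begin{equation}\label{eq:lin}
 a_Z(Y):=\sum\tau(Y')\tau(Y'').
\end{equation}
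The sum runs over all occurrences $Y'ZY''$ of $Z$ in the terms of $\wt Y$.
Call $Y$ \emph{mixed} if $\tau(Y)$ and all $a_Z(Y)$ are $O_\prec(n^{-1/2})$.
If an argument $Y_a$ is not mixed, write it as
$Y_a^\circ+\sum_Za_Z(Y_a)\Xi_Z$, where $\Xi_Z$ is the remainder or transposed
remainder corresponding to $Z$. Then $Y_a^\circ$ is mixed. Each
$\sqrt n\,\Xi_Z$ is an admissible entrywise function of earlier mixed
arguments or their transposes, multiplied by $\sqrt n$. After composing the
functions, the same matrix $B$ has the form \eqref{eq:step} with mixed
arguments. This form is used from now on.

For each type $(s,s')$, let $(\xi_Y)$ be a centered Gaussian vector indexed
by all arguments and transposed arguments of that type, with
\begin{equation}\label{eq:xi}
 \E\xi_Y\xi_{Y'}=\frac n{n_sn_{s'}}\E\Tr(\wt Y\wt Y'^\top).
\end{equation}
In \eqref{eq:split}, take $b_a=\E\partial_af(\xi_{Y_1},\ldots,\xi_{Y_r})$. Put
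\[
 h_Z:=f(\xi_{Y_1},\ldots,\xi_{Y_r})-\sum_ab_a\xi_{Y_a},
\]
and define $h_{Z^\top}$ in the same way from the $Y_a^\top$. Set
$\sigma(Z,Z'):=\Cov(h_Z,h_{Z'})$ for equal types, and zero otherwise. The
noises are centered, jointly Gaussian, and independent of the weights, with
\begin{equation}\label{eq:noise}
 n\E Z_{ij}Z'_{kl}=\sigma(Z,Z')\delta_{ik}\delta_{jl}
 +\sigma(Z,Z'^\top)\delta_{il}\delta_{jk}.
\end{equation}
The form $\sigma$ is positive semidefinite and invariant under simultaneous
transposition. Such noises can therefore be realized as linear combinations
of independent Gaussian matrices and their transposes.

\begin{theorem}[Strong Gaussian equivalence]\label{thm:main}
Every matrix program has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every square polynomial $Y$,
$\max_i|Y_{ii}-\tau(\wt Y)|\prec n^{-1/2}$. At every diagonal step,
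$\norm{\Lambda-\lambda I}\prec n^{-1/2}$. At every entrywise step,
$m-\E f(\xi)\prec n^{-1/2}$.
\item Let $H$ be a self-adjoint polynomial, possibly with complex
coefficients, in the weights, the projections, the compressed remainders
$P\Xi P$, and their transposes. Then, in Hausdorff distance,
\[
 d_{\rm H}(\spec H,\spec\wt H)\prec n^{-1/6}.
\]
\end{enumerate}
\end{theorem}

By (a), the centering conditions of a new step can be checked in the Gaussian
equivalent, and one may take $m=\E f(\xi)$. Applying (b) to $H=Y^*Y$ compares
the norms of non-self-adjoint polynomials. Section~\ref{sec:examples} shows
that compression on one side is insufficient.

\section{The limiting edge}\label{sec:edge}

Let $\MP_\rho$ be the Marchenko--Pastur law with mean one and variance
$\rho$. Let $\mu_t$ be the law of $x_tx_t^*$, and put
$a=e^{\beta^2}-1-\beta^2$.

\begin{proposition}[Edge for independent layers]
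Suppose that no weights are shared. Let $\vartheta_t$ be the image of
$\mu_t\boxtimes\mu_t\boxtimes\MP_\rho\boxtimes\MP_1$ under multiplication by
$\beta^2$. Then
\[
 \norm{c_t}=\inf_{x>\sqrt{\max\supp\vartheta_t}}
 \Bigl\{x+a\int\frac{x}{x^2-y}\,d\vartheta_t(y)\Bigr\}.
\]
\end{proposition}

\begin{proof}
Since $q_t,k_t$ are fresh, $\omega_{rt}=\delta_{rt}$. Thus $z_t$ is circular
of variance $a$ and free from $y_t$. Also $y_t$ has the law of $|x_t^*|w|x_t^*|$,
where $w$ is $R$-diagonal and free from $|x_t^*|$, and $w^*w$ has law
$\MP_\rho\boxtimes\MP_1$. Hence $\beta^2y_t^*y_t$ has law $\vartheta_t$. Let
$\nu$ be the symmetrized law of $\beta|y_t|$. By \cite{HL}, the symmetrized
law of $|c_t|$ is the free convolution of $\nu$ with the semicircle law of
variance $a$. By the description in \cite{Biane}, its upper edge is the
infimum of $x+a\int(x-y)^{-1}d\nu(y)$ over $x>\max\supp\nu$.
\end{proof}

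For $t=0$ one has $\mu_0=\delta_1$. The edge of a later layer depends on the
earlier layers only through the token law $\mu_t$.

\section{Regular matrices and words}\label{sec:words}

All random matrices below are $C^1$ functions of finitely many independent
standard Gaussian matrices, whose entries form a vector $g=(g_\nu)$. For
fixed $n$, these functions and their derivatives grow at most polynomially.
They are \emph{equivariant}: they commute with simultaneous relabelings of
the index sets. In particular, their means have the form
$aI+b\one\one^\top$, with $a=0$ for nonsquare types. Write
$\norm{DY}:=\sup_{|h|=1}\fnorm{DY[h]}$. Each estimate is uniform in any
parameter in which its hypotheses are uniform.

Two standard facts are used. Let $g'$ be an independent copy of $g$ and
$g_\zeta=\zeta g+\sqrt{1-\zeta^2}\,g'$. For scalar functions
(see \cite{Chatterjee}),
\begin{equation}\label{eq:cov}
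 \Cov(F,F')=\int_0^1\E\sum_\nu(\partial_\nu F)(g)\,
 (\partial_\nu F')(g_\zeta)\,d\zeta .
\end{equation}
For a locally Lipschitz matrix function $F$ whose dimensions are polynomial
in $n$,
\begin{equation}\label{eq:poincare}
 \sup_{|v|=1}\sum_\nu|\partial_\nu F\,v|^2+
 \sup_{|v|=1}\sum_\nu|v^\top\partial_\nu F|^2\prec a_n^2
 \quad\Longrightarrow\quad\norm{F-\E F}\prec a_n .
\end{equation}
Indeed, the Maurey--Pisier inequality \cite{Pisier} bounds each moment of
$\norm{F-\E F}$ by that of
$\frac\pi2\norm{\sum_\nu g'_\nu\partial_\nu F(g)}$. Given $g$, the bound for
matrix Gaussian series \cite{Tropp} controls this norm by the square root of
the left side of \eqref{eq:poincare}, up to a factor $C_q\sqrt{\log n}$
in $L^q$.

Call $Y$ \emph{regular} if $\norm Y\prec1$ and $\norm{DY}\prec n^{-1/2}$. Call
it \emph{flat} if in addition $\max|Y_{ij}|\prec n^{-1/2}$. Call $N$ a
\emph{mask} if $\max|N_{ij}|\prec1$ and $\norm{DN}\prec1$. Weights and
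projections are regular. Regular matrices are closed under sums, products,
and transposition, and masks are closed under entrywise products. If the
$Y_a$ are flat and $f$ is admissible, then $f(\sqrt nY)$ and
$\partial_af(\sqrt nY)$ are masks.

\begin{lemma}\label{lem:basic}
If $Y$ is regular, then $Y-\tau(Y)I$ is flat and $\E Y_{ij}\prec n^{-1}$ for
$i\neq j$. If $N$ is a mask, then $n^{-1/2}(N-\E N)$ is flat.
\end{lemma}

\begin{proof}
By \eqref{eq:poincare}, $Y_{ij}-\E Y_{ij}\prec n^{-1/2}$. The matrix
$\E Y=aI+b\one\one^\top$ has norm $O_\prec(1)$, so $b\prec n^{-1}$. Also
$\E Y_{ii}=\tau(Y)$. For a unit vector $v$,
\[
 \sum_\nu|\partial_\nu Nv|^2=\sum_i|\nabla(e_i^\top Nv)|^2
 \leq Cn\norm{DN}^2 ,
\]
and likewise on the other side. Thus $\norm{N-\E N}\prec\sqrt n$.
\end{proof}

Jacobians are linear maps between matrix spaces, which carry the Frobenius
inner product. Write $(\cW E)_{ij}=\sum_{k,l}\cW_{ij,kl}E_{kl}$ and
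\[
 (Y\otimes Y')E:=YEY'^\top,\qquad \cS_NE:=N\circ E,\qquad \cT E:=E^\top .
\]
A \emph{product letter} is $Y\otimes Y'$ with both factors regular and at
least one flat. Its entries are $O_\prec(n^{-1/2})$. A \emph{mask letter} is
$\cS_N$, where $N$ is a mask with $\E N_{ij}=0$ for $i\neq j$. In particular,
every diagonal mask gives a mask letter. A \emph{word} of length $m\geq0$ is
\[
 \cW=\cL_1\cdots\cL_m\cT^e,\qquad e\in\{0,1\},
\]
where the letters alternate between the two kinds. Words have norm
$O_\prec(1)$. Conjugation by $\cT$ and taking adjoints preserve the kind of a
letter. Hence $\cT\cW$, $\cW\cT$, and $\cW^*$ are words of the same length.

A \emph{combination} will mean a finite linear combination with deterministic
coefficients $O_\prec(1)$. By Lemma~\ref{lem:basic}, for regular $Y,Y'$ and a
mask $N$,
\begin{equation}\label{eq:center}
\begin{aligned}
 Y\otimes Y'&=\tau(Y)\tau(Y')\,\Id+\text{a combination of product letters},\\
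 \cS_N&=(\E N_{ij})\,\Id+\text{a mask letter}\qquad(i\neq j).
\end{aligned}
\end{equation}
Thus two adjacent letters of one kind \emph{merge} into a scalar plus a
combination of letters of that kind.

\begin{lemma}[Cancellation]\label{lem:cancel}
If $\cW,\cV$ are words, then $\cW\cV^*$ is a combination of words, each of
which has length zero, or begins with a letter of the same kind as the first
letter of $\cW$, or ends with a letter of the same kind as the first letter
of $\cV$.
\end{lemma}

\begin{proof}
Move the transpositions to the right. If one word has length zero, or the two
inner letters have different kinds, the product is already such a word.
Otherwise merge the inner letters. The nonscalar terms are words of the
required form. The scalar term is a product of the same form with the last
letters of $\cW$ and $\cV$ deleted, and induction applies.
\end{proof}

\begin{lemma}[Entries of words]\label{lem:entries}
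Let $\cW$ be a word.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\cW$ maps a space to itself and $(m,e)\neq(0,0)$, then
$\E\cW_{ij,ij}\prec n^{-1/2}$ for $i\neq j$.
\item If $\cW$ contains a product letter, then $\cW_{ij,kl}\prec n^{-1/2}$
unless $i=j=k=l$.
\end{enumerate}
\end{lemma}

\begin{proof}
By equivariance, (i) is equivalent to $\E\Tr\cW\prec n^{3/2}$. Both claims
are immediate for $m\leq1$. Proceed by induction on $m$.

If $m$ is even, one end of $\cW$ is a mask letter. It multiplies the entries
of the remaining word by $O_\prec(1)$. This gives (ii), and hence (i).

Let $m\geq3$ be odd. Then
$\Tr\cW=\Tr(\cL_2\cdots\cL_m\cL_1'\cT^e)$ with
$\cL_1'=\cT^e\cL_1\cT^e$. Merging $\cL_m\cL_1'$ produces words of lengths
$m-1$ and $m-2\geq1$, which proves (i).

For (ii), mask letters at the ends are removed as before, and $\cT$ only
permutes indices. So assume that $e=0$ and that both ends are product
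letters. Differentiate $\cW_{ij,kl}$ in a unit direction $h$. The derivative
of a product letter has operator norm $O_\prec(n^{-1/2})$, uniformly in $h$.
A mask letter, with $\cW=\cV'\cS_N\cV$, contributes at most
\[
 \Bigl|\sum_{a,b}\cV'_{ij,ab}\,DN[h]_{ab}\,\cV_{ab,kl}\Bigr|
 \leq\norm{DN}\Bigl(\sum_{a,b}(\cV'_{ij,ab})^2\cV_{ab,kl}^2\Bigr)^{1/2}.
\]
The shorter words $\cV',\cV$ both contain product letters. Since $i,j,k,l$
are not all equal, for each $(a,b)$ at least one of the two entries is
$O_\prec(n^{-1/2})$. The squares of the other entries sum to $O_\prec(1)$.
By \eqref{eq:poincare}, $\cW_{ij,kl}-\E\cW_{ij,kl}\prec n^{-1/2}$.

It remains to bound the mean. If $\{k,l\}\not\subset\{i,j\}$, the value
$\E\cW_{ij,kl}$ occurs at least $cn$ times in one row of $\E\cW$. It is
therefore $O_\prec(n^{-1/2})$. If $\{i,j\}\not\subset\{k,l\}$, use a column.
In the remaining case $i\neq j$ and $(k,l)$ is $(i,j)$ or $(j,i)$, so (i)
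applies to $\cW$ or $\cW\cT$.
\end{proof}

\section{Operator-norm concentration of partial traces}\label{sec:partial}

Define the partial trace of $\cW$ against a matrix $M$ by
\[
 \cW\pt M_{ik}:=\sum_{j,l}\cW_{ij,kl}M_{jl}.
\]
Let $R(\cW)$ be the linear map $M\mapsto\cW\pt M$. Its matrix has the entries
of $\cW$, with rows $(i,k)$ and columns $(j,l)$. Direct computation gives
\[
 \Id\pt M=(\Tr M)I,\quad \cT\pt M=M^\top,\quad
 \cW\pt M^\top=\cW^*\pt{M^\top},\quad R(\cW)^*=R(\cT\cW\cT),
\]
and
\begin{equation}\label{eq:strip}
 \bigl(\cW(Y\otimes Y')\bigr)\pt M=\cW\pt{MY'^\top}\,Y .
\end{equation}
The norm of $R(\Id)$ is of order $n$. One mask letter reduces it to
$\sqrt n$, however the letters depend on one another.

\begin{lemma}[Realignment estimate]\label{lem:realign}
If a word $\cW$ contains a mask letter or has $e=1$, then
$\norm{R(\cW)}\prec\sqrt n$. If its last letter is a mask letter, then also
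\begin{equation}\label{eq:rowbound}
 \sup_{|v|=1,\ \fnorm M=1}\ \sum_\nu
 \bigl|v^\top(\partial_\nu\cW)\pt M\bigr|^2\prec1 .
\end{equation}
\end{lemma}

\begin{proof}
Use induction on the length, starting from $\norm{R(\cT)}=1$. A final product
letter can be moved past $\cT^e$ and removed by \eqref{eq:strip}. Assume
therefore that the last letter is a mask letter.

\paragraph{Step 1: the derivative.}
The derivative $\partial_\nu\cW$ is a finite sum of terms
$\cV'\mathcal E_\nu\cV$, where $\norm{\cV'},\norm\cV\prec1$ and
$\mathcal E_\nu$ is one of
\[
 \partial_\nu Y\otimes I,\qquad I\otimes\partial_\nu Y,\qquad
 \cS_{\partial_\nu N}.
\]
In the first two cases the other tensor factor is absorbed in $\cV'$. Then
$\cV$ is a shorter word containing the last mask letter, so
$\norm{R(\cV)}+\norm{R(\cT\cV)}\prec\sqrt n$. Set
\[
 Q_{l,ac}:=\sum_{i,j}v_iM_{jl}\cV'_{ij,ac},\qquad\text{so that}\quad
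 \fnorm Q\leq\norm{\cV'}.
\]
The $k$th coordinate of $v^\top(\cV'\mathcal E_\nu\cV)\pt M$ is
$\sum_{l,a,c}Q_{l,ac}(\mathcal E_\nu\cV)_{ac,kl}$. For any linear map $\Phi$
into a Euclidean space,
\[
 \sum_\nu|\Phi(\partial_\nu Y)|^2\leq
 \norm{DY}^2\sum_{a,b}|\Phi(e_ae_b^\top)|^2 .
\]
The contributions of the three cases to \eqref{eq:rowbound} are thus bounded,
respectively, by
\begin{align*}
 \norm{DY}^2\sum_{a,b,k}\Bigl(\sum_{c,l}Q_{l,ac}\cV_{bc,kl}\Bigr)^2
 &\leq\norm{DY}^2\norm{R(\cV)}^2\fnorm Q^2,\\
 \norm{DY}^2\sum_{c,b,k}\Bigl(\sum_{a,l}Q_{l,ac}\cV_{ab,kl}\Bigr)^2
 &\leq\norm{DY}^2\norm{R(\cT\cV)}^2\fnorm Q^2,\\
 \norm{DN}^2\sum_{a,c,k}\Bigl(\sum_lQ_{l,ac}\cV_{ac,kl}\Bigr)^2
 &\leq\norm{DN}^2\norm\cV^2\fnorm Q^2 .
\end{align*}
The last line uses Cauchy--Schwarz in $l$ and
$\sum_{k,l}\cV_{ac,kl}^2\leq\norm\cV^2$. Each right side is $O_\prec(1)$,
uniformly in $v,M$. This proves \eqref{eq:rowbound}.

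\paragraph{Step 2: the fluctuation.}
Summing \eqref{eq:rowbound} over a basis of vectors $v$ gives
\[
 \sup_{\fnorm M=1}\sum_\nu\fnorm{\partial_\nu R(\cW)M}^2\prec n .
\]
The same bound holds for $R(\cW)^*=R(\cT\cW\cT)$, because this word has the
same length and also ends in a mask letter. By \eqref{eq:poincare},
$\norm{R(\cW)-R(\E\cW)}\prec\sqrt n$.

\paragraph{Step 3: the mean.}
By equivariance, $\E\cW=\sum_\pi w_\pi\mathcal I_\pi$. Here $\pi$ ranges over
the partitions of the four index positions that are compatible with the
types, and $\mathcal I_\pi$ indicates that the coincidences among $i,j,k,l$
are exactly those of $\pi$. Imposing equality of two indices is either
multiplication by a projection or a pinching, so it does not increase the
operator norm. There are six pairs of positions. Hence
$\norm{w_\pi\mathcal I_\pi}\leq2^6\norm{\E\cW}\prec1$.

Split the positions into two row and two column positions. Then
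$\mathcal I_\pi$ is a zero--one matrix whose nonzero row sums are equal and
whose nonzero column sums are equal. Its norm is the geometric mean of these
sums. This is of order $n^{(|\pi|-\kappa)/2}$, where $\kappa\in\{0,1,2\}$
counts the blocks meeting both sides. Comparing the splittings $ij|kl$ and
$ik|jl$ gives
$\norm{R(\mathcal I_\pi)}\leq C\sqrt n\norm{\mathcal I_\pi}$, unless
$\kappa=2$ for the first and $\kappa=0$ for the second. The only such pattern
is $i=k\neq j=l$. For it, $\norm{R(\mathcal I_\pi)}\leq Cn$, and
$w_\pi\prec n^{-1/2}$ by Lemma~\ref{lem:entries}(i). Thus
$\norm{R(\E\cW)}\prec\sqrt n$.
\end{proof}

\begin{proposition}[Only the Perron direction survives]\label{prop:perron}
Let $M$ be regular, with any dependence on the word $\cW$. If the first
letter of $\cW$ is a mask letter, then $\norm{P\,\cW\pt M}\prec\sqrt n$. If
its last letter is a mask letter, then $\norm{\cW\pt MP}\prec\sqrt n$.
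\end{proposition}

\begin{proof}
The second claim is the transpose of the first. For the first,
\eqref{eq:strip} reduces to the case where both end letters are mask letters.
Put $F=\cW\pt M$, so that
\[
 \partial_\nu F=(\partial_\nu\cW)\pt M+\cW\pt{\partial_\nu M}.
\]
By \eqref{eq:rowbound} for $\cW$ and $\cW^*$, and since $\fnorm M^2\prec n$,
the first term contributes $O_\prec(n)$ to the left side of
\eqref{eq:poincare}. As in Lemma~\ref{lem:basic}, the second contributes at
most $Cn\norm{R(\cW)}^2\norm{DM}^2\prec n$. Hence
$\norm{F-\E F}\prec\sqrt n$.

Equivariance gives $\E F=aI+b\one\one^\top$, so $P\,\E F=aP$. Finally,
\[
 |a|\,\fnorm P\leq\E\fnorm F\leq\E\bigl[\norm{R(\cW)}\fnorm M\bigr]\prec n,
\]
and therefore $a\prec\sqrt n$.
\end{proof}

\section{Gaussian interpolation and spectral confinement}\label{sec:interp}

Let $g$ consist of the entries of the matrices $\sqrt nG_w$. For a matrix
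$Y(g)$, write $\sqrt n\,DY[h]=\sum_w\cW_wh_w$, where $h_w$ is the component of
$h$ along the $w$th weight. An \emph{expansion} of $Y$ expresses each $\cW_w$
as a combination of words plus a \emph{negligible} operator, meaning one of
norm $O_\prec(n^{-1/2})$. Weights and their transposes have expansions in
words of length zero. For two matrices define
\[
 \cK_\zeta(Y,Y'):=\sum_w\cW_w(g)\,\cW'_w(g_\zeta)^* .
\]
Letters evaluated at $g_\zeta$ are letters as functions of $(g,g')$, uniformly
in $\zeta$. From the definition and \eqref{eq:cov},
\begin{align}
 \sum_\nu(\partial_\nu Y)(g)\,M\,(\partial_\nu Y')(g_\zeta)^\top
 &=n^{-1}\cK_\zeta(Y,Y')\pt M,\label{eq:K1}\\
 n\Cov(Y_{ij},Y'_{ij})
 &=\int_0^1\E\,\cK_\zeta(Y,Y')_{ij,ij}\,d\zeta.\label{eq:K2}
\end{align}

\begin{proposition}[Comparison]\label{prop:compare}
Consider finitely many flat matrices $\Xi$, each with an expansion whose words
all begin with a mask letter. Let the noises $Z$ be as in \eqref{eq:noise},
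and suppose that
\begin{equation}\label{eq:match}
 n\Cov(\Xi_{ij},\Xi'_{ij})=\sigma(Z,Z')+O_\prec(n^{-1/2}),\qquad i\neq j,
\end{equation}
for all pairs of these matrices and their transposes. Let $H$ be a square
polynomial in $G,P,P\Xi P$ and their transposes. Then
$\tau(H)-\tau(\wt H)\prec n^{-1/2}$. If $H$ is self-adjoint, then
$d_{\rm H}(\spec H,\spec\wt H)\prec n^{-1/6}$.
\end{proposition}

\begin{proof}
Flatness and equivariance give $\norm{\E P\Xi P}\prec n^{-1/2}$, so this mean
may be subtracted. Let $\mathbf V$ be the tuple of all $G_w$ and
$P(\Xi-\E\Xi)P$. Let $\wt{\mathbf V}$ be an independent copy of the tuple of
all $G_w$ and $PZP$.

\paragraph{Step 1: the covariance maps.}
For components or transposed components $V,V'$, put
\[
 \Gamma(M):=\int_0^1\sum_\nu(\partial_\nu V)(g)M
 (\partial_\nu V')(g_\zeta)^\top d\zeta .
\]
Let $\wt\Gamma$ be the deterministic linear map
$M\mapsto\E[\wt VM\wt V'^\top]$. We claim that, for every regular $M$,
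\begin{equation}\label{eq:Gamma}
 \norm{\Gamma(M)-\wt\Gamma(M)}\prec n^{-1/2}.
\end{equation}
For two weights the maps coincide. Negligible operators may be ignored,
because a singular value decomposition of $M$ gives
$\norm{\cW\pt M}\leq Cn\norm\cW\norm M$.

For a weight $V$ and a remainder $\Xi'$, one has $\wt\Gamma=0$. By
\eqref{eq:K1}, the integrand is $n^{-1}\cK_\zeta\pt{MP}P$. All words of
$\cK_\zeta$ end with a mask letter, so Proposition~\ref{prop:perron} applies.
The opposite order is symmetric.

For two remainders, the integrand is $n^{-1}P\cK_\zeta\pt{PMP}P$. By
Lemma~\ref{lem:cancel}, every word of positive length in $\cK_\zeta$ begins or
ends with a mask letter. It contributes $O_\prec(n^{-1/2})$ by
Proposition~\ref{prop:perron}. The word $\cT$ contributes $O_\prec(n^{-1})$.
By Lemma~\ref{lem:entries}(i), the coefficient of $\Id$, when the types agree,
is $\E(\cK_\zeta)_{ij,ij}+O_\prec(n^{-1/2})$. Thus \eqref{eq:K2} and
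\eqref{eq:match} yield
\[
 \Gamma(M)=n^{-1}\sigma(Z,Z')\Tr(PMP)\,P+O_\prec(n^{-1/2}).
\]
By \eqref{eq:noise}, $\wt\Gamma(M)$ has the same leading term. This proves
\eqref{eq:Gamma}. The proof is unchanged if $g$ and $g_\zeta$ exchange roles
in $\Gamma$.

\paragraph{Step 2: interpolation.}
Set $\mathbf V_\theta=\sqrt\theta\,\mathbf V+\sqrt{1-\theta}\,\wt{\mathbf V}$.
Its components are regular, uniformly in $\theta\in[0,1]$. Let $H_\theta$ be
the polynomial evaluated at $\mathbf V_\theta$. For a smooth function $F$
whose derivatives grow polynomially, \eqref{eq:cov} gives
\begin{equation}\label{eq:interp}
 \frac d{d\theta}\E F(\mathbf V_\theta)=\frac12\E\Bigl[
 \int_0^1\sum_\nu D^2F(\mathbf V_\theta)
 [\partial_\nu\mathbf V(g),\partial_\nu\mathbf V(g_\zeta)]\,d\zeta
 -D^2F(\mathbf V_\theta)[\wt{\mathbf V}',\wt{\mathbf V}']\Bigr],
\end{equation}
where $\wt{\mathbf V}'$ is another independent copy of $\wt{\mathbf V}$.

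For the functions used below, $D^2F[\mathbf E,\mathbf E']$ is a finite sum of
terms $\Tr(EME'^\top M')$, with $E,E'$ components or transposed components of
$\mathbf E,\mathbf E'$. Such a term contributes
$\frac12\E\Tr[(\Gamma-\wt\Gamma)(M)M']$ to \eqref{eq:interp}. If $M$ is
regular, this trace is bounded by $O_\prec(n^{-1/2})$ times the trace norm of
$M'$. By cyclicity, the roles of $M$ and $M'$ can be exchanged. Complex
matrices are split into real and imaginary parts. Taking $F$ to be the
normalized trace of the polynomial proves the first assertion.

\paragraph{Step 3: resolvent moments.}
Let $H$ be self-adjoint. Fix a small $\varepsilon>0$. For $x\in\R$, put
\[
 \eta=n^{-1/6+\varepsilon},\qquad
 \mathcal G=\eta(H_\theta-x-\mathrm i\eta)^{-1},\qquad
 \phi_q(\theta)=\E\Tr(\mathcal G\mathcal G^*)^q,
\]
where $q$ is a fixed even integer. One has $\norm{\mathcal G}\leq1$ and
$D\mathcal G=-\eta^{-1}\mathcal G(DH_\theta)\mathcal G$. Each term in the
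second derivative of $\Tr(\mathcal G\mathcal G^*)^q$ therefore has a
coefficient $O_\prec(\eta^{-2})$. In it, each of $M,M'$ is a product of
factors $\mathcal G,\mathcal G^*$, with a monomial on either side. Together
they contain at least $2q$ such factors.

One of the two matrices has at least $q$ factors. Since $\mathcal G$ is
normal, its trace norm is at most
$O_\prec(1)\Tr(\mathcal G\mathcal G^*)^{q/2}$. The other becomes regular after
multiplication by $\eta$. The total prefactor is thus
$O_\prec(n^{-1/2}\eta^{-3})=O_\prec(n^{-3\varepsilon})$. Since
$\Tr(\mathcal G\mathcal G^*)^{q/2}\leq Cn$, it follows that for every $D$ and
all large $n$, uniformly in $x$,
\begin{equation}\label{eq:recursion}
 \sup_\theta\phi_q(\theta)\leq\min\{\phi_q(0),\phi_q(1)\}
 +n^{-\varepsilon}\sup_\theta\phi_{q/2}(\theta)+n^{-D}.
\end{equation}

\paragraph{Step 4: confinement.}
Let $\delta_\theta(x)$ be the distance from $x$ to $\spec H_\theta$. Weyl's
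inequality and \eqref{eq:poincare} give
$\delta_\theta(x)-\E\delta_\theta(x)\prec n^{-1/2}$.

Suppose that $\E\delta_0(x)\geq2n^\varepsilon\eta$. Then
$\phi_q(0)\leq Cn^{1-2q\varepsilon}+n^{-D}\leq2n^{-D}$ for each fixed
$q\geq q_0(\varepsilon,D)$. Start from $\phi_{q_0}\leq Cn$, and apply
\eqref{eq:recursion} with $q=2q_0,4q_0,\ldots$. After a bounded number of
steps, $\phi_q(1)=O(n^{-D})$. An eigenvalue within $\eta$ of $x$ contributes
at least $2^{-q}$ to the trace. Hence
$\Pp(\delta_1(x)\leq\eta)=O(n^{-D})$.

Take a union bound over a grid of spacing $\eta$ in $[-n,n]$. Outside an
event of arbitrarily small polynomial probability, every eigenvalue of $H_1$
is within $\eta$ of a grid point with $\E\delta_0(x)<2n^\varepsilon\eta$, and
every such point has $\delta_0(x)\leq3n^\varepsilon\eta$. The same argument
applies with $0$ and $1$ exchanged. The Hausdorff distance is then at most
$4n^{-1/6+2\varepsilon}$. Each of these events involves only one of $H_0,H_1$,
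so their coupling is irrelevant. Since $\norm{H_\theta}\prec1$, the moment
bound follows.
\end{proof}

\section{Proof of strong Gaussian equivalence}\label{sec:induction}

The following statements are proved by induction over the steps.
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item Each $\Lambda$ is regular and satisfies
$\norm{\Lambda-\lambda I}\prec n^{-1/2}$. It has an expansion whose words
begin with a diagonal mask.
\item Each $\Xi$ is flat and has an expansion whose words begin with a mask
letter. The covariance relation \eqref{eq:match} holds.
\end{enumerate}
Assume them for the steps already performed. Then every polynomial is
regular. Replacing $\Xi$ by $P\Xi P$, or $Z$ by $PZP$, changes a polynomial by
a matrix of bounded rank and norm $O_\prec(1)$. By (I1) and
Proposition~\ref{prop:compare}, therefore,
\begin{equation}\label{eq:weak}
 \tau(Y)-\tau(\wt Y)\prec n^{-1/2}\qquad\text{for every polynomial }Y .
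\end{equation}
An occurrence $Y'VY''$ of a weight, remainder, or diagonal output $V$
contributes $(Y'\otimes Y''^\top)DV$ to $DY$. By \eqref{eq:center}, every
polynomial has an expansion.

\subsection{Diagonal steps}

Here $D\Lambda=\cS_N\,DY$, with the diagonal mask
$N=\diag(\varphi'(Y_{ii}))$. The entrywise product of a diagonal mask with
any mask is a diagonal mask. This gives the required expansion. By
Lemma~\ref{lem:basic} and \eqref{eq:weak},
$Y_{ii}-\tau(\wt Y)\prec n^{-1/2}$, which gives the rest of (I1).

\subsection{Entries of mixed polynomials}

Let $Y$ be mixed. It is flat by Lemma~\ref{lem:basic}. Apply
\eqref{eq:center} to each factor $Y'\otimes Y''^\top$ above. The nonscalar
parts give words beginning with a product letter. By \eqref{eq:lin} and
\eqref{eq:weak}, the scalar parts multiplying $D\Xi_Z$ add up to
$a_Z(Y)+O_\prec(n^{-1/2})$, so their contribution is negligible. Consequently,
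\begin{equation}\label{eq:mixed}
\begin{gathered}
 \text{every word in the expansion of a mixed polynomial has length zero,}\\
 \text{or begins with a product letter, or begins with a diagonal mask.}
\end{gathered}
\end{equation}

Fix $i\neq j$. Let $y$ be the vector of entries $\sqrt nY_{ij}$, where $Y$
ranges over the arguments and transposed arguments of the appropriate type,
up to and including the current step. For two of them, consider
$\cK_\zeta(Y,Y')_{ij,ij}$. Words beginning with a diagonal mask contribute
zero. By Lemma~\ref{lem:cancel}, the other products reduce to $\Id$, $\cT$,
and words containing a product letter. By Lemma~\ref{lem:entries}(ii), the
entry is deterministic up to $O_\prec(n^{-1/2})$. Hence \eqref{eq:K2} gives
\begin{equation}\label{eq:kernel}
\begin{aligned}
 \int_0^1\cK_\zeta(Y,Y')_{ij,ij}\,d\zeta
 &=n\Cov(Y_{ij},Y'_{ij})+O_\prec(n^{-1/2})\\
 &=\E\xi_Y\xi_{Y'}+O_\prec(n^{-1/2}).
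\end{aligned}
\end{equation}
For the second equality, note that $\E y\prec n^{-1/2}$ and that diagonal
entries contribute $O_\prec(1)$ to $\Tr(YY'^\top)$. Then use equivariance,
\eqref{eq:weak}, and \eqref{eq:xi}.

Let $F$ have derivatives of orders zero to two bounded by
$n^{o(1)}(1+|x|)^C$. Interpolate along
$\sqrt\theta(y-\E y)+\sqrt{1-\theta}\,\xi$, as in \eqref{eq:interp}. The
derivative is half the expectation of the Hessian of $F$ contracted with the
error in \eqref{eq:kernel}. Since $|y|+|\xi|\prec1$,
\begin{equation}\label{eq:clt}
 \E F(y)-\E F(\xi)\prec n^{-1/2}.
\end{equation}

\subsection{Entrywise steps}

The matrix $N=f(\sqrt nY)$ is a mask. The condition on $m$ gives
$\norm{\E N-m\one\one^\top}\prec\sqrt n$. By Lemma~\ref{lem:basic}, $B$ and
$\Xi$ are flat. With $N_a=\partial_af(\sqrt nY)$,
\[
 D\Xi=\sum_a(\cS_{N_a}-b_a\Id)\,DY_a .
\]
Apply \eqref{eq:clt} to $\partial_af$. It shows that $\cS_{N_a}-b_a\Id$ is a
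mask letter plus a negligible multiple of $\Id$. A mask letter followed by
any word in \eqref{eq:mixed} is a word beginning with a mask letter; in the
third case the two masks merge into a diagonal one. This gives the expansion
in (I2).

Finally, $\sqrt n\,\Xi_{ij}+m$ is the same function of $y$ as $h_Z$ is of
$\xi$. Applying \eqref{eq:clt} to these functions and their pairwise products
proves \eqref{eq:match}. The induction is complete.

Theorem~\ref{thm:main}(a) follows from Lemma~\ref{lem:basic},
\eqref{eq:weak}, (I1), and \eqref{eq:clt}. Part (b) follows from (I2) and
Proposition~\ref{prop:compare}.\qed

\section{Completion of the proof for attention}\label{sec:completion}

Write $X_0=[I_\ell\ 0]O$ with $O$ orthogonal. The substitutions
$W^Q\mapsto OW^Q$, $W^K\mapsto OW^K$, and $W^V\mapsto OW^VO^\top$ preserve the
joint law of the weights. One may thus assume that $X_0=[I_\ell\ 0]$. Take
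$n=\ell$ and three index sets, of sizes $\ell$, $d-\ell$, and $p$. The feature
coordinates are the union of the first two, and matrices with a feature index
are read in blocks. The clipped network is treated first.

The next three subsections form one induction over the layers. At its start,
$X_t$ is a polynomial in a matrix program that agrees with the network with
probability tending to one. The coefficients and noise covariances in
$\wt X_t$ converge to those describing $x_t$. Put $Y_t:=S_t/\sqrt\ell$, and
let $Z_r$ be the noise of the exponential step in layer $r$. As the exact
reduction below shows, the monomials of $\wt X_{t+1}$ are those of
\begin{equation}\label{eq:monomials}
 \wt X_t,\qquad \wt Y_tP\wt X_tW_t^V,\qquad Z_tP\wt X_tW_t^V .
\end{equation}

\subsection{The scores are mixed}

\begin{lemma}\label{lem:group}
The polynomial $Y_t$ is mixed, and $\sigma(Z_r,Z_t^\top)\prec n^{-1/2}$ for
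$r\leq t$.
\end{lemma}

\begin{proof}
Map monomials to the free group on $\mathsf q,\mathsf v,\mathsf z$ by
\[
 W_r^Q\mapsto\mathsf q,\qquad W_r^V\mapsto\mathsf v,\qquad
 Z_r\mapsto\mathsf z,\qquad W_r^K,X_0,P\mapsto1,
\]
sending transposes to inverses. By Wick's formula, the expected normalized
trace of a monomial in the normalized matrices is a sum over noncrossing
pairings, up to $O_\prec(n^{-1})$. In such a pairing a weight is matched with
its transpose. By the induction hypothesis, matching two untransposed noises,
or two transposed noises, has weight $O_\prec(n^{-1/2})$. A monomial with
nontrivial image therefore has $\tau\prec n^{-1/2}$.

Give $\mathsf q,\mathsf z$ height $1$ and $\mathsf v$ height $-1$. Let
$\mathcal D$ consist of the elements of height zero whose reduced expression
has no prefix of negative height. These properties are preserved by
concatenation, inversion, and cancellation, so $\mathcal D$ is a subgroup. A
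nontrivial $y\in\mathcal D$ begins with a letter of height $1$ and ends with
one of height $-1$. Hence, for every $y\in\mathcal D$, the expressions
$\mathsf qy\mathsf v$ and $\mathsf zy\mathsf v$ are reduced as written and lie
in $\mathcal D$.

By \eqref{eq:monomials}, each layer produces images of the forms
\[
 x,\qquad x\,\mathsf q(x'^{-1}x'')\mathsf v,\qquad \mathsf zx''\mathsf v
\]
from images $x,x',x''$ of the preceding token matrix. Inductively, every image
from $\wt X_t$ lies in $\mathcal D$, and it is trivial or ends in
$\mathsf v$. The image $x\mathsf qx'^{-1}$ of a monomial of $\wt Y_t$ is
therefore reduced as written. It is different from $1$ and
$\mathsf z^{\pm1}$.

It follows that $\tau(\wt Y_t)\prec n^{-1/2}$. Also, in each term of
\eqref{eq:lin}, at least one of $Y',Y''$ has nontrivial image. Thus $Y_t$ is
mixed. Every monomial of $\wt Y_r\wt Y_t$ has height two, so
\[
 \E\xi_{Y_r}\xi_{Y_t^\top}=\tau(\wt Y_r\wt Y_t)\prec n^{-1/2}.
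\]
The identity \eqref{eq:cov} transfers this bound to
$\Cov(h_{Z_r},h_{Z_t^\top})$.
\end{proof}

\subsection{Exact softmax reduction}

The function $f=e^{\beta\chi}$ is admissible, because
$e^{2\beta L}=n^{o(1)}$. Let
\[
 B_t=n^{-1/2}\bigl(f(S_t)-m_t\one\one^\top\bigr)=b_tY_t+\Xi_t,\qquad
 m_t=\E f(\xi_{Y_t}),
\]
and let $\varrho_i=n^{-1}\sum_jf(S_t)_{ij}$. Since $A_tu=u$,
\begin{equation}\label{eq:softmax}
 \sqrt\ell\,(A_t-uu^\top)=\sqrt\ell\,A_tP=\diag(\varrho_i)^{-1}B_tP .
\end{equation}

The row means $\varrho_i$ are diagonal entries of a polynomial. To see this,
add an independent $\ell\times\ell$ weight $G'$. Put
$\Theta=2\pi\Phi(\sqrt nG')$ entrywise, where $\Phi$ is the standard normal
distribution function, and set
\[
 B^{\rm c}=\frac{f(S_t)\circ\cos\Theta}{\sqrt n},\quad
 B^{\rm s}=\frac{f(S_t)\circ\sin\Theta}{\sqrt n},\quad
 E^{\rm c}=\frac{\cos\Theta}{\sqrt n},\quad
 E^{\rm s}=\frac{\sin\Theta}{\sqrt n}.
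\]
The variable $\xi_{G'}$ is standard normal and independent of $\xi_{Y_t}$. So
these are four entrywise steps with $m=0$, and
\[
 \varrho_i=(B^{\rm c}E^{{\rm c}\top}+B^{\rm s}E^{{\rm s}\top})_{ii}.
\]
By Lemma~\ref{lem:basic} and \eqref{eq:clt},
$\max_i|\varrho_i-m_t|\prec n^{-1/2}$.

The induction hypothesis gives $\E\xi_{Y_r}\xi_{Y_t}\to\omega_{rt}$. By
dominated convergence and the Gaussian moment-generating formula,
\begin{equation}\label{eq:limits}
 m_t\to e^{\beta^2\omega_{tt}/2},\qquad \frac{b_t}{m_t}\to\beta,\qquad
 \frac{\sigma(Z_r,Z_t)}{m_rm_t}\to
 e^{\beta^2\omega_{rt}}-1-\beta^2\omega_{rt}.
\end{equation}
Choose a smooth compactly supported $\varphi$ equal to $1/x$ near $\lim m_t$.
The diagonal step $\Lambda_t=\diag(\varphi(\varrho_i))$ equals
$\diag(\varrho_i)^{-1}$ with probability tending to one. Its scalar satisfies
$\lambda_tm_t\to1$. The auxiliary matrices enter the later Gaussian
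equivalent only through this scalar.

By \eqref{eq:softmax}, the next token matrix before normalization is
\[
 X'=\alpha X_t+\Lambda_tB_tPX_tW_t^V/\sqrt d .
\]
By Theorem~\ref{thm:main}(a), Lemma~\ref{lem:group}, and \eqref{eq:limits},
its squared row norms converge uniformly to $\tr(x'x'^*)$, where
$x'=\alpha x_t+c_tx_tv_t$.

This limit is positive. Indeed, $x_t$ has a unique monomial $e_t$ of highest
degree in the circular elements, given by $e_0=x_0$ and
$e_{t+1}=e_tq_tk_t^*e_t^*e_tv_t$. The deterministic factors between its
circular letters are nonzero. In the Fock representation, $x'$ applied to the
vacuum therefore has a nonzero component of degree $\deg e_{t+1}$.

Thus $\kappa_t$ is well defined. The map $\operatorname{Norm}$ is implemented
by a diagonal step with $\varphi(x)=x^{-1/2}$ near $\kappa_t^{-2}$, whose
scalar $\lambda'_t$ tends to $\kappa_t$. This proves \eqref{eq:monomials} and
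closes the induction.

\subsection{Strong convergence}

Replace the diagonal outputs by their scalars. Up to errors
$O_\prec(n^{-1/2})$ in operator norm, the program satisfies
\[
\begin{aligned}
 PY_tP&=(PX_t)\,W_t^Q(W_t^K)^\top(PX_t)^\top/\sqrt{p\ell},\\
 C_t&=\lambda_t\,(b_tPY_tP+P\Xi_tP),\\
 PX_{t+1}&=\lambda_t'\bigl(\alpha PX_t+C_t\,(PX_t)W_t^V/\sqrt d\bigr).
\end{aligned}
\]
Only compressed remainders occur. By Theorem~\ref{thm:main}, the norm and the
normalized trace of any polynomial in $C_t$ and $PX_rX_t^\top P$ agree, up to
$o_\Pp(1)$, with those of its Gaussian equivalent. Constant terms are read as
multiples of $P$.

Restrict the Gaussian equivalent to $u^\perp$. The noises become
$(\ell-1)\times(\ell-1)$ Gaussian matrices of the form \eqref{eq:noise}. By
rotational invariance, $PX_0$ may be replaced by $[I_{\ell-1}\ 0]$. The
resulting matrices are polynomials, with convergent coefficients, in
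independent GOE matrices and fixed block matrix units; a rectangular Gaussian
matrix is an off-diagonal block of a GOE matrix. Since $\gamma<1$, all blocks
have sizes proportional to $\ell$, so the deterministic family converges
strongly. Independent GOE matrices and a strongly convergent deterministic
family converge strongly together, the GOE limits being semicircular and free
from each other and from that family \cite{FSW}. By \eqref{eq:limits}, the
limit here is \eqref{eq:free}--\eqref{eq:freecov}. This proves the first
assertion of Theorem~\ref{thm:deep}.

\subsection{Singular values and removal of the clipping}

The last step follows \cite{Jerschow}. For a row-stochastic matrix $A$, one
has $PA=PAP$, and $A-PA$ has rank one. Hence
\[
 s_k(PAP)\leq s_k(A)\leq s_{k-1}(PAP),\qquad k\geq2 .
\]
For $A=A_t\cdots A_r$, one also has $\ell^{(t-r+1)/2}PAP=C_t\cdots C_r$. Strong
convergence gives the bulk law and the upper bound on $s_2(A)$. Since the
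limiting trace is faithful, the law of $|c_t\cdots c_r|^2$ charges every
neighborhood of $\norm{c_t\cdots c_r}^2$. With probability tending to one, a
positive fraction of the rescaled squared singular values lies in any such
neighborhood. This gives the lower bound for all $k\leq K_\ell$.

Finally, suppose that no weights are shared. Given $X_t$, each score is
distributed as $p^{-1/2}$ times the inner product of two independent standard
Gaussian vectors in $\R^p$, or is zero. Its moment-generating function is at
most $(1-\theta^2/p)^{-p/2}\leq e^{\theta^2}$ for $\theta^2\leq p/2$. Thus
\[
 \Pp\bigl(\max_{i,j}|(S_t)_{ij}|>L\bigr)\leq2\ell^2e^{-L^2/4}\to0 .
\]
The clipped and unclipped networks coincide with probability tending to one.
This completes the proof of Theorem~\ref{thm:deep}.\qed

\section{Hadamard products and necessity of the compression}
\label{sec:examples}

\paragraph{Freeness from a single matrix.}
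Let $X$ be an $n\times n$ GOE matrix with limiting spectrum $[-2,2]$. Let
$U_a$ be the orthonormal polynomials of the semicircle law. For $a\geq1$, the
matrices $U_a(X)$ are mixed, and the corresponding $\xi_a$ are asymptotically
independent standard normal variables. Apply Theorem~\ref{thm:main} with
$f(x,y)=xy$. The linear coefficients in \eqref{eq:split} vanish. On
$\one^\perp$, the matrix $PXP$ and any finitely many of
\[
 \sqrt{\frac n{1+\delta_{ab}}}\;P\bigl(U_a(X)\circ U_b(X)\bigr)P,
 \qquad1\leq a\leq b,
\]
therefore converge strongly to a free standard semicircular family, although
all are functions of $X$.

\paragraph{Both projections are needed.}
Let $S=S_0$ and $B=\ell^{-1/2}(S\circ S-\one\one^\top)$. Then $B=\Xi$ and
$\norm{PZ}^2\to8$. On the other hand, $(Bu)_i+1$ is distributed as the product
of independent variables $\chi_p^2/p$ and $\chi_\ell^2/\ell$. Hence
$\E|Bu|^2\to2+2\rho$ and $\E u^\top Bu=0$. Both $|Bu|$ and $u^\top Bu$
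concentrate by \eqref{eq:poincare}. Consequently,
\[
 \norm{PB}^2\geq|PBu|^2\xrightarrow{\Pp}2+2\rho .
\]
For $\rho>3$, Theorem~\ref{thm:main}(b) thus fails with $P\Xi$ in place of
$P\Xi P$. By transposition, it also fails with $\Xi P$.

\end{document}
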